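\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\smallskip\emph{#1}}
\newcommand{\done}{\hfill$\square$\par\smallskip}

\begin{document}

\title{A Worst-Case Tight Trade-off Between Convergence Rate and Differential Privacy in Strongly Monotone Aggregative Games over Time-Varying Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how the worst-case privacy of exact distributed Nash equilibrium seeking depends on its speed. The games are strongly monotone and aggregative, with compact scalar action sets, and the time-varying digraphs are uniformly strongly connected. The players share no secrets, and an eavesdropper reads every message. Adjacent games differ in one cost function but have the same gradients in a neighborhood of fixed radius around the equilibrium. A push-sum algorithm is designed which, given bounds on the problem constants, converges almost surely at a rate that can be chosen from arbitrarily slow to linear. At a linear rate it is $(\epsilon,\delta)$-differentially private over the infinite horizon, for all small $\delta$ simultaneously, with $\epsilon=\ln(1/\delta)+O(\sqrt{\ln(1/\delta)})$. At a polynomial rate the second term drops to $O(\ln\ln(1/\delta))$. On an explicit class of games, the order of the second term is proved optimal among all algorithms, for every rate considered. The algorithm also has a finite R\'enyi budget of each order below two. On the same class, no exactly convergent algorithm has a finite R\'enyi budget of order two, and hence none has a finite pure budget.
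\end{abstract}

\begin{IEEEkeywords}
Aggregative games, distributed Nash equilibrium seeking, differential privacy, convergence rate, lower bounds, time-varying digraphs.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} an aggregative game, a player is affected by its rivals only through an aggregate of the actions. A Nash equilibrium (NE) can therefore be computed without a coordinator, by letting neighbors exchange estimates of that aggregate \cite{KNS}. The estimates carry information about the cost functions, which competing players wish to conceal.

Differential privacy is the usual measure of this leakage. The algorithms in \cite{Ye,WZH,CHD} obtain it by accepting an error in the equilibrium. When adjacent problems may have different solutions, a conflict between privacy and accuracy is known to be unavoidable, both in average consensus \cite{NTC} and in polymatrix games \cite{LFO}. Wang and Nedi\'c \cite{WN} and Wang and Ba\c{s}ar \cite{WB} therefore compared only games that behave alike near the NE. Using a weakening factor, they reported almost sure convergence with a finite pure privacy budget on fixed graphs. More recently, Meng and Ma \cite{MM} reported an infinite-horizon $(0,\delta)$ guarantee on fixed undirected graphs, with diminishing stepsizes.

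The closest work is that of Chen and Ma \cite{CM}, which treats time-varying unbalanced digraphs. Its Theorem 1 asserts almost sure convergence, its Theorem 2 asserts a finite pure budget, and its Remark 8 suggests that stronger privacy is paid for by slower convergence. The two theorems cannot be kept as stated: the stepsizes there are summable, which can prevent convergence, and no other algorithm has both properties on all the games considered (Remark 4). This leaves two questions. What is the strongest privacy guarantee compatible with exact convergence, and how does it depend on the convergence rate?

This paper answers both questions in the worst case. Suppose that the error after $l$ rounds is to be of order $e^{-cA(l)}$, where $A$ is a rate function in the sense of Definition 1. Put $h_A(\epsilon)=A(t)$, where $t$ solves $tA(t)=\epsilon$. The best budget that one algorithm can guarantee for all small $\delta$ is then
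\begin{equation}\label{eq:main}
\epsilon=\ln(1/\delta)+\Theta\big(h_A(\ln(1/\delta))\big),
\end{equation}
in the sense made precise in Corollary 1.

The contributions are as follows. First, under the graph and game assumptions of \cite{CM}, an algorithm is designed that converges almost surely at any such rate, including a linear one (Theorem 1). It uses no weakening factor, and each player broadcasts two real numbers and one bit per round. It does require bounds on the problem constants and the solution of a scalar equation at each update. Second, the algorithm attains (\ref{eq:main}) for each fixed adjacency radius, even if the adversary also sees all actions, and it has a finite R\'enyi budget of every order below two (Theorem 2). Third, on an explicit class of games, matching lower bounds are proved for all algorithms without shared secrets (Theorem 3). Thus the trade-off between speed and privacy belongs to the problem itself, and the critical R\'enyi order is exactly two.

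\section{Preliminaries and Problem Description}

\subsection{Graph Theory}

The players form the set $\mathcal X=\{1,\dots,N\}$, $N\ge2$. In round $l=0,1,\dots$ they communicate over a deterministic digraph $\mathcal T(l)$. The out-neighborhood $N_j^+(l)$ contains $j$, and player $j$ knows its size. Put $B_{ij}(l)=1/|N_j^+(l)|$ for $i\in N_j^+(l)$ and $B_{ij}(l)=0$ otherwise. Write $B(l:r)=B(l)\cdots B(r)$, with $B(l:r)=I$ for $l<r$. The Euclidean norm is $\|\cdot\|$, and $\one$ is the all-ones vector.

\head{Assumption 1.} There is an integer $D\ge1$ such that $\bigcup_{r=kD}^{(k+1)D-1}\mathcal T(r)$ is strongly connected for every $k\ge0$.

\head{Lemma 1 \cite{NO}.} Under Assumption 1 there are stochastic vectors $\Psi(l)$ and constants $C_1\ge1$, $\lambda\in(0,1)$, $\underline w\in(0,1]$, the constants depending only on $N$ and $D$, such that for all $i,j$ and $l\ge r\ge0$,
\[
|[B(l:r)]_{ij}-\Psi_i(l)|\le C_1\lambda^{l-r},\qquad [B(l:0)\one]_i\ge\underline w .
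\]

Suppose that each player holds a bit and repeatedly replaces it by the largest bit it holds or receives. After $ND$ rounds everyone holds the maximum, because these rounds contain $N-1$ complete windows of Assumption 1. Minima are computed in the same way. This operation is called \emph{flooding}.

\subsection{Problem Description of Games}

Player $i$ solves
\[
\min_{q_i\in U_i}J_i(q_i,\sigma(q)),\qquad \sigma(q)=\frac1N\sum_{j=1}^N\phi_j(q_j).
\]
Let $U=U_1\times\dots\times U_N$, and define
\[
g_i(x,y)=\partial_xJ_i(x,y)+\tfrac1N\partial_yJ_i(x,y)\phi_i'(x),\qquad F_i(q)=g_i(q_i,\sigma(q)).
\]

\head{Assumption 2.} Each $U_i$ is a nonempty compact interval. The functions $J_i$ on $U_i\times\mathbb R$ and $\phi_i$ on $U_i$ are continuously differentiable, and $J_i(q_i,\sigma(q))$ is convex in $q_i$.

\head{Assumption 3.} $(F(q)-F(q'))^T(q-q')\ge m\|q-q'\|^2$ on $U$, where $m>0$.

\head{Assumption 4.} $g_i(x,y)$ is $L_1$-Lipschitz in $y\in\mathbb R$, and $\phi_i$ is $L_2$-Lipschitz, where $L_1,L_2>0$.

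\smallskip
No Lipschitz condition is imposed on $g_i$ in its first argument. Under these assumptions there is a unique NE $q^*$, characterized by $F(q^*)^T(q-q^*)\ge0$ for all $q\in U$ \cite{FP}. Write $\sigma^*=\sigma(q^*)$.

Fix $U$, $\phi$, $m$ and $L_1$, and let $\mathcal G$ be the class of all games $H=(J_1,\dots,J_N)$ that satisfy Assumptions 2--4 with these data. Let $R\ge1$ bound the length of each $U_i$ and each $|\phi_i|$. Unless otherwise stated, a \emph{constant} depends only on $N,D,m,L_1,L_2,R$.

\head{Definition 1.} A \emph{rate function} is a continuous, nondecreasing, unbounded function $A:[1,\infty)\to[1,\infty)$ such that $A(1)=1$ and $A(t)/t$ is nonincreasing. For $\epsilon\ge1$, put $h_A(\epsilon)=A(t)$, where $tA(t)=\epsilon$.

\smallskip
The function $h_A$ is nondecreasing and unbounded, and $h_A(\epsilon)/\epsilon=1/t$ is nonincreasing. Since $A(t)\le t$, we have $1\le h_A(\epsilon)\le\sqrt\epsilon$.

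\subsection{Differential Privacy}

In a \emph{distributed algorithm}, each message of player $i$ is a measurable function of $J_i$, a private random input and earlier messages. The action $q_i(l)$ is a measurable function of $J_i$, that input and the messages of the first $l$ rounds. Inputs and messages take values in standard Borel spaces. The inputs are independent, and their laws do not depend on the costs. The graphs, $U$, $\phi$ and $q(0)$ are public. The adversary observes the entire infinite sequence of messages, whose law in the game $H$ is denoted by $\Pb_H$.

\head{Definition 2.} Fix $o>0$. Games $H,H'\in\mathcal G$ are \emph{adjacent} if they differ only in the cost of one player $i$, and
\[
g_i(x,y)=g_i'(x,y)\quad\text{for all }x\in U_i,\ y\in\mathbb R\text{ with }|x-q_i^*|<o,\ |y-\sigma^*|<o,
\]
where $q^*$ is the NE of $H$ and $g_i'$ is the gradient map of player $i$ in $H'$.

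\head{Remark 1.} Adjacent games have the same NE, so the relation is symmetric. Definition 2 is our reading of the adjacency that \cite{CM} takes from \cite{WN}. The formula in \cite{CM} equates the two gradients at any two points near the NE. Read literally, it makes them locally constant, which conflicts with Assumption 3 unless $U_i$ is a point. We equate them at the same point.

\head{Definition 3.} For $\epsilon\ge0$, the \emph{privacy profile} \cite{BBG} of an algorithm is
\[
\delta(\epsilon)=\sup_{H,H'\text{ adjacent}}\ \sup_{\mathcal O}\ \big(\Pb_H(\mathcal O)-e^\epsilon\Pb_{H'}(\mathcal O)\big),
\]
where $\mathcal O$ ranges over measurable sets of observations. The algorithm is \emph{$(\epsilon,\delta)$-differentially private} if $\delta(\epsilon)\le\delta$, and $\epsilon$ is a \emph{pure} budget if $\delta(\epsilon)=0$. Its \emph{excess} is
\[
\Xi(\epsilon)=\min\{X\ge0:\ \delta(\epsilon')\le e^{X-\epsilon'}\text{ for all }\epsilon'\in[0,\epsilon]\}.
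\]
Its \emph{R\'enyi budget} of order $\alpha>1$ \cite{Mir} is the supremum over adjacent pairs of
\[
D_\alpha(\Pb_H\|\Pb_{H'})=\frac1{\alpha-1}\ln\E_{H'}\Big[\Big(\frac{d\Pb_H}{d\Pb_{H'}}\Big)^\alpha\Big],
\]
which is taken to be infinite if absolute continuity fails.

\smallskip
The excess measures how far the budget lies above $\ln(1/\delta)$. The objective is to find its smallest order of growth for each convergence rate.

\section{Differentially Private Distributed NE Seeking Algorithm Design}

In every round the players run the push-sum recursion
\begin{equation}\label{eq:push}
w(l+1)=B(l)w(l),\quad z(l+1)=B(l)z(l)+\phi(q(l+1))-\phi(q(l)),\quad y_i(l)=\frac{z_i(l)}{w_i(l)},
\end{equation}
where $\phi(q)=(\phi_i(q_i))_i$, $q(0)\in U$, $w(0)=\one$ and $z(0)=\phi(q(0))$. No noise is added to (\ref{eq:push}); the actions are randomized instead.

At a state $(q_i,y_i)$, the \emph{target} $x_i$ of player $i$ is the smallest solution of
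\begin{equation}\label{eq:target}
x_i=P_{U_i}[q_i-\mu g_i(x_i,y_i)],
\end{equation}
where $P_{U_i}$ is the projection. The solutions are the fixed points of a continuous self-map of $U_i$, so they form a nonempty compact set. The following constants are used:
\begin{gather*}
\bar b^2=1+\frac{R^2}{1-\lambda},\qquad K=\frac{4C_1^2N^3(R^2+L_2^2)\bar b^2}{\lambda^2\underline w^2(1-\lambda)},\qquad
\mu=\min\Big\{\frac{m}{4L_1^2L_2^2},\frac{m(1-\lambda)}{32L_1^2K}\Big\},\\
\omega=\sqrt{1+\mu m}-1,\qquad \kappa=\Big(\frac{1-\lambda}{16(1+\omega)^2/\omega+8}\Big)^{1/2},\qquad
\theta=\max\Big\{\frac1{1+\omega},\frac{1+\lambda}2\Big\},\qquad \gamma=\ln\frac{10\bar b^2}{\kappa\lambda^2}.
\end{gather*}
Note that $K\ge1$, $\kappa<1$ and $\lambda<\theta<1$.

Rounds are grouped into \emph{slots} $n=1,2,\dots$ of varying length. Given a rate function $A$, put
\[
a_n=2^{\lfloor\log_2A(n)\rfloor},\qquad \Lambda(n)=a_1+\dots+a_n,\qquad \eta_n=2^{-n}e^{-\gamma a_n},
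\]
with $a_0=\Lambda(0)=0$. All random draws below are independent.

\medskip
\noindent\rule{\linewidth}{0.6pt}

\noindent\textbf{Algorithm 1.} Private NE seeking with rate function $A$

\noindent\textbf{Initialization:} Player $i$ secretly draws an integer $\tau_i\ge1$ with $\Pb(\tau_i>n)=e^{-\Lambda(n)}$. It is \emph{masked} in slots $n<\tau_i$ and \emph{sincere} in slots $n\ge\tau_i$. Its private test bit $d_i$ and the common verdict $\bar d$ are set to $0$.

\noindent\textbf{For} $n=1,2,\dots$, with $a=a_n$, run the following steps. Recursion (\ref{eq:push}) runs throughout, and actions change only in Step 3.

\textbf{Step 1 (request):} A masked player makes a request with probability $\eta_n$. A player with $\tau_i=n$ makes a request if and only if $d_i=0$ or $\bar d=0$. A player with $\tau_i<n$ makes none. The request bits are flooded. If there is no request and $a_n=a_{n-1}$, the slot ends. Otherwise the players perform Steps 2--4, called a \emph{pass} with parameter $a$.

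\textbf{Step 2 (pause):} Wait $a$ rounds, and set $b_i=\lambda^{a/2}$.

\textbf{Step 3 (update):} In each of $a$ rounds, player $i$ draws
\[
s_i=\begin{cases}x_i+\kappa b_i\xi,\quad \xi\text{ uniform on }[-1,1],&\text{if sincere},\\ q_i+b_i\xi,\quad \xi\text{ with density }1/(\pi(1+\xi^2)),&\text{if masked},\end{cases}
\]
and moves to the new values
\[
q_i^+=P_{U_i}[s_i],\qquad b_i^+=\big(\lambda b_i^2+(q_i^+-q_i)^2\big)^{1/2}.
\]

\textbf{Step 4 (test):} Wait $a$ rounds. Every player then computes its target, and sets $d_i=1$ if $|x_i-q_i|\le\theta^{a/4}$ and $d_i=0$ otherwise. A sincere player reports $d_i$, and a masked player reports a fair coin. The minimum of the reports is flooded and becomes $\bar d$.

\noindent\rule{\linewidth}{0.6pt}

\head{Remark 2.} A masked player ignores its cost in everything it sends, but can imitate any sincere behavior by chance. The imitation is needed only until the actions are near the NE, since adjacent games agree from then on. The adaptive scale $b_i$ keeps the likelihood ratio of one imitated pass below $e^{\gamma a}$. The requests and tests ensure that the actions are near the NE in the very slot in which the last player becomes sincere, while only a few passes are performed.

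Several ingredients are classical. Recursion (\ref{eq:push}) combines aggregate tracking \cite{KNS} with push-sum \cite{NO}, as in \cite{CM}. Equation (\ref{eq:target}) is a proximal step \cite{Roc}, and $b_i$ resembles the range of a zooming quantizer \cite{BL}. Masking is a form of randomized response \cite{War}, and a randomized initial phase was used for private averaging in \cite{GW}.

\section{Convergence Analysis of Algorithm}

Write $\tau=\max_i\tau_i$, $b=(b_i)_i$ and $\mathcal E=\|y-\sigma(q)\one\|$. Assumptions 1--4 are in force throughout.

\head{Lemma 2.} In a pass with parameter $a$, we have $\mathcal E^2\le K\|b\|^2$ at each update and $\mathcal E^2\le KN\lambda^a$ at the test.

\emph{Proof:} Put $\Delta\phi(0)=\phi(q(0))$ and $\Delta\phi(r)=\phi(q(r))-\phi(q(r-1))$ for $r\ge1$. By (\ref{eq:push}),
\[
y_i(l)-\sigma(q(l))=\frac1{w_i(l)}\sum_{r=0}^l\sum_{j=1}^N\Big([B(l-1:r)]_{ij}-\frac{w_i(l)}N\Big)\Delta\phi_j(r).
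\]
Each bracket has modulus at most $2C_1\lambda^{l-r-1}$. For $r<l$ this follows by comparing both terms with $\Psi_i(l-1)$, and for $r=l$ both terms lie in $[0,1]$. Moreover, $\|\Delta\phi(0)\|_1\le NR$ and $\|\Delta\phi(r)\|_1\le\sqrt NL_2\|q(r)-q(r-1)\|$. The Cauchy--Schwarz inequality gives
\[
\mathcal E(l)^2\le\frac K{\bar b^2}S(l),\qquad S(l):=\lambda^l+\sum_{r=1}^l\lambda^{l-r}\|q(r)-q(r-1)\|^2\le N\bar b^2 .
\]
After $a$ waiting rounds, $S\le N\bar b^2\lambda^a$. This proves the claim at the test, and gives $S\le\bar b^2\|b\|^2$ at the first update. During Step 3, $S$ and $\|b\|^2$ obey the same recursion. Since $\bar b\ge1$, the inequality persists. \done

\head{Lemma 3.} Let $q\in U$ and $y\in\mathbb R^N$, and let each $x_i$ be any solution of (\ref{eq:target}). Then
\begin{align}
(1+\mu m)\|x-q^*\|^2+\tfrac12\|x-q\|^2&\le\|q-q^*\|^2+\frac{1-\lambda}{16K}\mathcal E^2,\label{eq:step}\\
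\|q-q^*\|&\le\Big(1+\frac1{\mu m}+\frac{L_1L_2}m\Big)\|x-q\|+\frac{L_1}m\mathcal E.\label{eq:res}
\end{align}

\emph{Proof:} Put $\rho_i=g_i(x_i,y_i)-F_i(x)$. Assumption 4 gives $\|\rho\|\le L_1(\mathcal E+L_2\|x-q\|)$. The projection in (\ref{eq:target}) gives $(x-q+\mu F(x)+\mu\rho)^T(x-q^*)\le0$. Assumption 3 and the characterization of $q^*$ give $F(x)^T(x-q^*)\ge m\|x-q^*\|^2$. Hence
\begin{equation}\label{eq:vi}
(x-q)^T(x-q^*)+\mu m\|x-q^*\|^2\le\mu\|\rho\|\,\|x-q^*\|.
\end{equation}
It follows that $\|x-q^*\|\le\|x-q\|/(\mu m)+\|\rho\|/m$, which yields (\ref{eq:res}). For (\ref{eq:step}), double (\ref{eq:vi}) and use
\begin{align*}
2(x-q)^T(x-q^*)&=\|x-q\|^2+\|x-q^*\|^2-\|q-q^*\|^2,\\
2\mu\|\rho\|\,\|x-q^*\|&\le\mu m\|x-q^*\|^2+\frac{2\mu L_1^2}m\big(\mathcal E^2+L_2^2\|x-q\|^2\big).
\end{align*}
By the choice of $\mu$, the factor $2\mu L_1^2/m$ is at most both $1/(2L_2^2)$ and $(1-\lambda)/(16K)$. \done

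\head{Lemma 4.} Let $V=\|q-q^*\|^2+\frac{1+\lambda}8\|b\|^2$. In an update in which all players are sincere, $V^+\le\theta V$.

\emph{Proof:} Since $x\in U$, we have $\|q^+-x\|\le\kappa\|b\|$. Young's inequality gives
\begin{align*}
(1+\omega)\|q^+-q^*\|^2&\le(1+\mu m)\|x-q^*\|^2+\frac{(1+\omega)^2}\omega\kappa^2\|b\|^2,\\
\tfrac14\|b^+\|^2&\le\tfrac\lambda4\|b\|^2+\tfrac12\|x-q\|^2+\tfrac12\kappa^2\|b\|^2 .
\end{align*}
Add these, and apply (\ref{eq:step}), Lemma 2 and the definition of $\kappa$:
\[
(1+\omega)\|q^+-q^*\|^2+\tfrac14\|b^+\|^2\le\|q-q^*\|^2+\Big(\frac\lambda4+\frac{1-\lambda}{16}+\frac{1-\lambda}{16}\Big)\|b\|^2=V.
\]
The left side is at least $V^+/\theta$. \done

\head{Lemma 5.} There are constants $a_*$ and $C_2$ with the following property. Let $n\ge\tau$ and $a_n\ge a_*$, and consider the last pass in slots $1,\dots,n$.

\noindent(1) This pass ends with $\bar d=d_1=\dots=d_N=1$.

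\noindent(2) At its test, and at all later updates and tests, $\|q-q^*\|+\mathcal E\le C_2\theta^{a_n/4}$. In every round after that test, $\|q-q^*\|\le C_2\theta^{a_n/4}$.

\emph{Proof:} A pass starts with $V\le N(R^2+1)$. If all players are sincere, then Lemma 4, Lemma 2 and (\ref{eq:step}) give $\|x-q\|^2\le3N(R^2+1)\theta^a$ at the test. Choose $a_*$ so that this is at most $\theta^{a/2}$ for $a\ge a_*$. For such $a$, all test bits and the verdict equal $1$.

(1) Let the pass occur in slot $p$. A pass is performed whenever the parameter increases, so $a_p=a_n$. If $\tau\le p$, the preceding paragraph applies. Otherwise some player has $p<\tau_j\le n$. No such player made a request in slot $\tau_j$, because no pass occurred there. Hence $\bar d=1$, and $d_j=1$ for all these players. The remaining players reported their true test bits in slot $p$, so $\bar d=1$ forces those bits to be $1$ as well.

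(2) If all test bits of a pass equal $1$, then $\|x-q\|\le\sqrt N\theta^{a/4}$. By (\ref{eq:res}) and Lemma 2, $\|q-q^*\|+\mathcal E=O(\theta^{a/4})$ at that test. This applies to the pass in slot $p$. It also applies to every later pass, since those have only sincere players and $a\ge a_n$. Each later pass therefore begins Step 3 with $V=O(\theta^{a_n/2})$. During Step 3, $V$ does not increase and $\mathcal E^2\le8KV$. Actions do not change at other times. \done

\head{Lemma 6.} Let $W(n)$ be the sum of the parameters of the passes in slots $1,\dots,n$. There is a random variable $\bar W\ge0$, independent of $(\tau_i)_i$, such that $\E e^{\gamma\bar W}\le e^N$ and $W(n)\le(N+2)a_n+\bar W$ for all $n$.

\emph{Proof:} The passes caused by increases of the parameter have distinct powers of two as parameters, and contribute at most $2a_n$. Each player makes at most one sincere request, and these contribute at most $Na_n$. Draw in advance the Bernoulli$(\eta_p)$ coins $\iota_{j,p}$ for masked requests, for all players and slots, and put $\bar W=\sum_{j,p}a_p\iota_{j,p}$. Then $\E e^{\gamma\bar W}\le\prod_{p\ge1}(1+2^{-p})^N\le e^N$. \done

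The convergence result can now be stated. Time is counted in communication rounds, including all waiting and flooding.

\head{Theorem 1.} Under Assumptions 1--4 there are constants $c,C>0$ such that, for every rate function $A$ and every game in $\mathcal G$, Algorithm 1 satisfies
\begin{equation}\label{eq:rate}
\E\|q(l)-q^*\|\le Ce^{-cA(l)}\qquad\text{for all }l\ge1 .
\end{equation}
Almost surely, $\|q(l)-q^*\|\le Ce^{-cA(l)}$ for all large $l$. In particular, $A(t)=t$ gives linear convergence.

\emph{Proof:} Since $a_n\le n$, the first $n$ slots take at most $2NDn+3W(n)\le C_3n+3\bar W$ rounds, where $C_3=2ND+3(N+2)$. For $l\ge2C_3$ put $n=\lfloor l/(2C_3)\rfloor$. Then $n\ge l/(4C_3)$ and $a_n\ge A(n)/2\ge A(l)/(8C_3)$.

On the event $\{\tau\le n,\ \bar W\le l/6\}$, slot $n$ is over by round $l$, and Lemma 5 gives $\|q(l)-q^*\|=O(\theta^{a_n/4})$. The same estimate holds when $a_n<a_*$, because the error never exceeds $\sqrt NR$. The event fails with probability at most $Ne^{-n}+e^{N-\gamma l/6}$. As $A(l)\le l$, this proves (\ref{eq:rate}), after enlarging $C$ to cover $l<2C_3$. Finally, $\tau$ and $\bar W$ are almost surely finite, so the event holds for all large $l$. \done

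\section{Differential Privacy Analysis}

\subsection{Privacy of the Proposed Algorithm}

The \emph{record} of a run is the sequence of all request bits, all draws $s_i$ and all reports. It determines every message and every action, without reference to the costs. It is therefore enough to prove privacy for the record. Given $(\tau_j)_j$, each entry has a conditional density given the earlier entries, with respect to counting or Lebesgue measure.

\head{Lemma 7.} Along any record of a pass with parameter $a$, the product of the conditional densities of player $i$'s draws and report when it is sincere is at most $e^{\gamma a}$ times that product when it is masked.

\emph{Proof:} The sincere density of $s_i$ equals $1/(2\kappa b_i)$ on $|s_i-x_i|\le\kappa b_i$ and vanishes elsewhere. On that interval $|s_i-q_i^+|\le\kappa b_i$, since $x_i\in U_i$. The ratio of the two densities is therefore
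\[
\frac\pi{2\kappa}\Big(1+\frac{(s_i-q_i)^2}{b_i^2}\Big)\le\frac\pi{2\kappa}\Big(3+\frac{2(q_i^+-q_i)^2}{b_i^2}\Big)\le\frac5{\kappa\lambda}\cdot\frac{(b_i^+)^2}{b_i^2}.
\]
The last factor telescopes over the pass. The scale starts at $\lambda^{a/2}$ and never exceeds $\bar b$, and the report contributes a factor of at most $2$. The total is at most $2\bar b^2(5/(\kappa\lambda^2))^a\le e^{\gamma a}$. \done

Let $n_0$ be the first slot $n$ with $a_n\ge a_*$ and $(1+L_2)C_2\theta^{a_n/4}<o$. The algorithm itself uses neither $o$ nor $n_0$.

\head{Lemma 8.} Let $H,H'$ be adjacent and differ in the cost of player $i$. Consider a run in $H$ and a slot $n\ge\max\{\tau,n_0\}$. At the last test in slots $1,\dots,n$, and at all later updates and tests, the two costs give the same target $x_i$.

\emph{Proof:} At these states, Lemma 5 gives $(1+L_2)(\|q-q^*\|+\mathcal E)<o$. Hence $|y_i-\sigma^*|\le\mathcal E+L_2\|q-q^*\|<o$. Inequality (\ref{eq:step}) holds in both games, with the same $q^*$. It shows that every solution of (\ref{eq:target}), for either cost, satisfies $|x_i-q_i^*|\le\|q-q^*\|+\mathcal E<o$. The two equations coincide in this region, so their solution sets are equal. \done

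\head{Theorem 2.} Under Assumptions 1--4 there is a constant $C$ such that, for every rate function $A$ and every radius $o>0$, Algorithm 1 satisfies
\[
\Xi(\epsilon)\le Ch_A(\epsilon)+\Lambda(n_0)\qquad\text{for all }\epsilon\ge1 .
\]
Its R\'enyi budget of every order $\alpha\in(1,2)$ is finite. Both statements remain true if the adversary also observes all actions.

\emph{Proof:} Let $H,H'$ be adjacent and differ in the cost of player $i$. Put $\hat n=\max\{\tau,n_0\}$ and
\[
Y_n=\Lambda(n)+\gamma(W(n)+a_n)+\ln32 .
\]
For fixed $n$, $Y_n$ is a function of the record. We first show that
\begin{equation}\label{eq:tail}
\Pb_H(\mathcal O)\le e^\epsilon\Pb_{H'}(\mathcal O)+\Pb_H(Y_{\hat n}>\epsilon)
\end{equation}
for every measurable set $\mathcal O$ of records.

Condition on $(\tau_j)_{j\ne i}$. Let $P_t$ and $P'_t$ be the laws of the record in $H$ and $H'$ when, in addition, $\tau_i=t$. Fix $t$, and let $n$ be the resulting value of $\hat n$. We compare $P_t$ with $P'_{n+1}$.

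Through slot $n$, the conditional densities of the other players are the same under both laws, and so are those of player $i$ before slot $t$. Its request bit in slot $t$ contributes a ratio of at most $1/\eta_t$. Its later request bits contribute at most $\prod_{p\ge2}(1-\eta_p)^{-1}\le2$. By Lemma 7, its passes contribute at most $e^{\gamma W(n)}$.

After slot $n$, the two laws have the same conditional distribution, $P_t$-almost surely. Indeed, by Lemmas 5 and 8, the current verdict is $1$, and the test bit of player $i$ is $1$ for both costs. So this player makes no request in slot $n+1$ under either law. From then on all players are sincere, and their targets agree by Lemma 8. Consequently,
\[
\frac{dP_t}{dP'_{n+1}}\le\frac{2e^{\gamma W(n)}}{\eta_t}\le2^{t-4}e^{Y_n-\Lambda(n)} .
\]
Now $\sum_t2^t\Pb(\tau_i=t)\le\sum_{t\ge1}2^te^{1-t}<8$, and $\Pb(\tau_i=n+1)\ge e^{-\Lambda(n)}/2$. Summing over those $t$ that give the same $n$ yields
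\[
\sum_{t:\,\hat n=n}\Pb(\tau_i=t)\,P_t(\mathcal O,\,Y_n\le\epsilon)\le e^\epsilon\,\Pb(\tau_i=n+1)\,P'_{n+1}(\mathcal O).
\]
Summing over $n$ and averaging over $(\tau_j)_{j\ne i}$ proves (\ref{eq:tail}).

Next let $\epsilon>\Lambda(n_0)$, and let $n$ be the first slot with $\Lambda(n)\ge\epsilon$. Then $n>n_0$ and $\Pb(\tau>n)\le Ne^{-\epsilon}$. On $\{\tau\le n\}$, Lemma 6 gives
\[
Y_{\hat n}\le\Lambda(\tau-1)+\Lambda(n_0)+(1+\gamma(N+3))a_n+\gamma\bar W+\ln32 .
\]
The law of the $\tau_j$ gives $\Pb(\Lambda(\tau-1)>s)\le Ne^{-s}$ for every real $s$. Conditioning on the independent variable $\bar W$, we obtain from (\ref{eq:tail})
\begin{equation}\label{eq:delta}
\delta(\epsilon)\le Ne^{-\epsilon}\Big(1+32\exp\big(N+\Lambda(n_0)+(1+\gamma(N+3))a_n\big)\Big).
\end{equation}
For every $k\ge1$ we have $\Lambda(k)\ge\frac12\sum_{r\le k}(r/k)A(k)\ge kA(k)/4$. If $tA(t)=\epsilon$, it follows that $n\le\lceil4t\rceil\le5t$ and $a_n\le A(5t)\le5h_A(\epsilon)$. Thus (\ref{eq:delta}) gives $e^\epsilon\delta(\epsilon)\le\exp(Ch_A(\epsilon)+\Lambda(n_0))$. For $\epsilon\le\Lambda(n_0)$ we have $e^\epsilon\delta(\epsilon)\le e^{\Lambda(n_0)}$ trivially. Since $h_A$ is nondecreasing, the bound on $\Xi$ follows.

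Finally, $\delta(\epsilon)\le e^{-\epsilon+O(\sqrt\epsilon)}$ tends to zero, so $\varrho=d\Pb_H/d\Pb_{H'}$ exists. As $\E_{H'}(\varrho-e^\epsilon)_+\le\delta(\epsilon)$,
\[
\E_{H'}\varrho^\alpha=\alpha(\alpha-1)\int_0^\infty s^{\alpha-2}\E_{H'}(\varrho-s)_+\,ds\le\alpha+\alpha(\alpha-1)\int_0^\infty e^{(\alpha-1)\epsilon}\delta(\epsilon)\,d\epsilon .
\]
The right side is finite for $1<\alpha<2$, and does not depend on the pair. \done

\subsection{Lower Bounds for All Algorithms}

Let $\mathcal G_0$ be the class with $U_i=[-2,2]$, $\phi_i(x)=x$, $m=1/16$ and $L_1=3N/2$, and let $0<o\le1/(8N)$. In this subsection, fix any graph sequence and any distributed algorithm whose actions converge in probability to the NE in every game of $\mathcal G_0$. The adversary observes only the messages.

Choose continuously differentiable functions $\chi,\zeta:\mathbb R\to[0,1]$ as follows. The function $\chi$ is nonincreasing, equals $1$ on $(-\infty,0]$ and $0$ on $[3/4,\infty)$, and has $|\chi'|\le3/2$. The function $\zeta$ equals $1$ on $[-1/4,1/4]$ and $0$ outside $(-3/4,3/4)$, and has $|\zeta'|\le3$. For $u,v\in(0,1/32]$ put
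\begin{align*}
f_u(z)&=(u-z/32)\zeta(z),&f_+(z)&=\chi(z),&f_-(z)&=-\chi(-z),\\
\tilde f_v(z)&=(v+z/32)\zeta(z),&\tilde f_+(z)&=\chi(-z),&\tilde f_-(z)&=-\chi(z).
\end{align*}
The subscripts are called \emph{types}. A pair of types selects $f$ and $\tilde f$, and defines the game
\[
J_1=\tfrac12x^2-xf(Ny-x),\qquad J_2=\tfrac12x^2-x\tilde f(Ny-x),\qquad J_j=\tfrac{19N}2x^2\quad(j\ge3).
\]

\head{Lemma 9.} All these games belong to $\mathcal G_0$, and $q_j^*=0$ for $j\ge3$. The game $(u,v)$ has
\begin{equation}\label{eq:ne}
q_1^*=\frac{u-v/32}{1+32^{-2}},\qquad q_2^*=\frac{v+u/32}{1+32^{-2}} .
\end{equation}
The following four ordered pairs of games are adjacent.
\begin{center}
\begin{tabular}{c|c|c|c}
\hline
$k$&First game&Second game&Common $(q_1^*,q_2^*)$\\\hline
1&$(u,+)$&$(+,+)$&$(0,1)$\\
2&$(-,v)$&$(-,+)$&$(-1,0)$\\
3&$(u,-)$&$(-,-)$&$(0,-1)$\\
4&$(+,v)$&$(+,-)$&$(1,0)$\\\hline
\end{tabular}
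\end{center}

\emph{Proof:} We have $g_1=x-f(Ny-x)$ and $g_2=x-\tilde f(Ny-x)$. Since $|f_u'|,|\tilde f_v'|\le25/128$, every $f$ has slopes in $[-3/2,1/4]$, and every $\tilde f$ has slopes in $[-1/4,3/2]$. Assumption 4 follows. Assumption 2 holds because $N\sigma(q)-q_i$ does not depend on $q_i$.

Let $r=q-q'$ and $\Sigma=\sum_{j\ge3}r_j$. For suitable difference quotients $\nu_1$ of $f$ and $\nu_2$ of $\tilde f$,
\[
r^T(F(q)-F(q'))=r_1^2+r_2^2-(\nu_1+\nu_2)r_1r_2-(\nu_1r_1+\nu_2r_2)\Sigma+19N\sum_{j\ge3}r_j^2 .
\]
Here $|\nu_1+\nu_2|\le7/4$, $|\nu_ir_i\Sigma|\le r_i^2/16+9\Sigma^2$ and $\Sigma^2\le N\sum_{j\ge3}r_j^2$. The expression is therefore at least $\|r\|^2/16$.

The stated points satisfy $q_1=f(q_2)$ and $q_2=\tilde f(q_1)$, so they are the equilibria. In each row of the table, the argument $Ny-x$ of the player whose type changes is $\pm1$ at the NE. In the region of Definition 2 it moves by less than $(N+1)o<1/4$, and both functions of that player vanish there. \done

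The table is a smooth version of the cyclic $3\times3$ pattern that obstructs perfectly private two-party computation \cite{Kus}. Its center is here a continuum of games, which is what makes the convergence rate matter.

We use the standard rectangle property of communication protocols \cite{Kus,BJKS}. Given the messages so far, the private inputs remain independent, and the conditional law of the input of player $i$ depends on the game only through $J_i$. This follows by induction, because a new message conditions only the input of its sender. Hence the next messages are conditionally independent. The conditional law of player $i$'s next message, and that of its current action, depend only on its type and the past messages.

Fix a finite set $I\subset(0,1/32]$. Let $\delta_I$ and $\Xi_I$ be as in Definition 3, but using only the ordered pairs of Lemma 9 with $u,v\in I$. Dominate each player's message kernels by their average over its finitely many types. Let $p_i^t(\cdot)$ be the product of the resulting densities of player $i$ over the first $t$ rounds, as a function of its type, and let $\mathcal F_t$ be generated by the messages of those rounds. On $\mathcal F_t$, the law $\Pb_{uv}$ has density $p_1^t(u)p_2^t(v)$ with respect to a common measure, and similarly for the other types. For $u,v\in I$ define
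\[
Z_1(t)=\frac{p_1^t(u)}{p_1^t(+)},\quad Z_2(t)=\frac{p_2^t(v)}{p_2^t(+)},\quad Z_3(t)=\frac{p_1^t(u)}{p_1^t(-)},\quad Z_4(t)=\frac{p_2^t(v)}{p_2^t(-)},
\]
with $0/0=0$ and $p/0=\infty$ for $p>0$. Put $Z=\max_kZ_k$, so that $Z(0)=1$, and let $T_\ell=\inf\{t:Z(t)>e^\ell\}$ for $\ell\ge0$. The dependence on $(u,v)$ is suppressed.

\head{Lemma 10.} (1) $\Pb_{uv}(T_\ell<\infty)=1$ for all $\ell\ge0$.

\noindent(2) Let $I_1,I_2\subset I$ have $M$ elements each, and let $n\ge0$. Let $G_{uv}\in\mathcal F_n$ be events that are disjoint in $v$ for fixed $u$, and disjoint in $u$ for fixed $v$. If $\ell,\beta\ge0$ and $\ell+\beta\ge\ln2$, then
\begin{equation}\label{eq:cross}
\sum_{u\in I_1,\,v\in I_2}\Pb_{uv}\big(G_{uv},\ n<T_\ell<\infty,\ Z(T_\ell)>e^{\ell+\beta}\big)\le8Me^\ell\,\delta_I(\ell+\beta-\ln2).
\end{equation}

\emph{Proof:} (1) Let $2r>0$ be the value of $q_2^*$ in (\ref{eq:ne}). In the game $(+,v)$ this value is $0$. Player 2 has the same type in both games, and $Z_1(n)\le e^\ell$ on $\{T_\ell>n\}$. Therefore
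\[
\Pb_{uv}(T_\ell>n,\ q_2(n)>r)\le e^\ell\,\Pb_{+v}(q_2(n)>r)\to0 .
\]
Since $\Pb_{uv}(q_2(n)>r)\to1$, the claim follows.

(2) We bound the part of the sum in which $Z_1(T_\ell)>e^{\ell+\beta}$. Let $\Gamma_u=\{\sup_tZ_1(t)>e^{\ell+\beta}\}$, which does not depend on $v$. Splitting this event according to the first crossing time gives $\Pb_{++}(\Gamma_u)\le e^{-\ell-\beta}\Pb_{u+}(\Gamma_u)$. Privacy for the first pair, at level $\ell+\beta-\ln2$, then yields
\begin{equation}\label{eq:max}
\Pb_{u+}(\Gamma_u)\le2\delta_I(\ell+\beta-\ln2).
\end{equation}
The event to be bounded is the disjoint union over $t>n$ of
\[
G_{uv}\cap\{T_\ell\ge t\}\cap\{Z_1(t)>e^{\ell+\beta}\}.
\]
The $t$-th event is determined by $\mathcal F_{t-1}$ and the next message of player 1 alone. On the $\sigma$-algebra generated by these, $\Pb_{uv}$ and $\Pb_{u+}$ have densities $p_1^t(u)p_2^{t-1}(v)$ and $p_1^t(u)p_2^{t-1}(+)$. On the event itself, $Z_2(t-1)\le e^\ell$. So the union has $\Pb_{uv}$-probability at most $e^\ell\Pb_{u+}(G_{uv}\cap\Gamma_u)$. Sum over $v$ using disjointness, apply (\ref{eq:max}), and sum over $u$. The result is at most $2Me^\ell\delta_I(\ell+\beta-\ln2)$.

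For each $k$, the likelihood ratio of the $k$-th pair is $Z_k$. The likelihood ratio of $(u,v)$ to the first game of that pair is $Z_{k+1}$, where $Z_5=Z_1$, and it belongs to the other player. The same argument thus applies to $k=2,3,4$, with the players exchanged for even $k$. Adding the four bounds proves (\ref{eq:cross}). \done

The next lemma uses (\ref{eq:cross}) twice. A small excess forces the likelihood ratios to grow slowly. But if they are still small when the NE has been located accurately, then many distinguishable games contribute to the left side of (\ref{eq:cross}).

\head{Lemma 11.} Let $I$ consist of $M$ points at mutual distance at least $\Delta>0$. Let $n\ge1$ satisfy $\Pb_{uv}(\|q(n)-q^*\|\ge\Delta/66)\le1/20$ for all $u,v\in I$. Then for every $\epsilon\ge0$,
\[
\Xi_I(\epsilon)\ge\min\Big\{\frac\epsilon{2n},\ \ln M\Big\}-6 .
\]

\emph{Proof:} Put $\beta=\Xi_I(\epsilon)+6$. We may assume $2n\beta\le\epsilon$, since otherwise the claim holds.

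Fix $(u,v)$. Call $r\in\{0,\dots,2n-1\}$ an \emph{overshoot} if $Z(T_{r\beta})>e^{(r+1)\beta}$. Apply (\ref{eq:cross}) to the sets $\{u\}$ and $\{v\}$, with time index $0$ and the sure event. It shows that each $r$ is an overshoot with probability at most $16e^{\Xi_I(\epsilon)-\beta}=16e^{-6}<0.04$. By Markov's inequality, there are fewer than $n$ overshoots with probability at least $0.92$. Every other $r$ satisfies $T_{(r+1)\beta}>T_{r\beta}$. Hence
\begin{equation}\label{eq:slow}
\Pb_{uv}(n<T_{2n\beta}<\infty)\ge0.92 .
\end{equation}

For $i=1,2$, let $\psi^i_{uv}$ be the conditional probability, given $\mathcal F_n$, that $|q_i(n)-q_i^*(u,v)|<\Delta/66$. We compute it with the action kernel of type $u$ when $i=1$, and of type $v$ when $i=2$. Put $G_{uv}=\{\psi^1_{uv}>1/2,\ \psi^2_{uv}>1/2\}$. Markov's inequality gives $\Pb_{uv}(G_{uv})\ge0.8$.

For fixed $u$, the values $q_1^*(u,v)$ are at least $\Delta/33$ apart by (\ref{eq:ne}), so $\sum_v\psi^1_{uv}\le1$. Likewise $\sum_u\psi^2_{uv}\le1$ for fixed $v$. The events $G_{uv}$ thus have the disjointness required in Lemma 10. Apply (\ref{eq:cross}) with $I_1=I_2=I$, with level $\ell=2n\beta$, and with $0$ in place of $\beta$. Together with (\ref{eq:slow}), this gives $0.72M^2\le16Me^{\Xi_I(\epsilon)}$. Hence $\Xi_I(\epsilon)\ge\ln M-6$. \done

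\head{Theorem 3.} Let $N\ge2$ and $0<o\le1/(8N)$. On any graph sequence, every distributed algorithm that converges in probability to the NE in each game of $\mathcal G_0$ has the following properties.

\noindent(1) $\delta(\epsilon)\ge e^{-\epsilon}/16$ for all $\epsilon\ge0$, and $\Xi(\epsilon)\to\infty$ as $\epsilon\to\infty$.

\noindent(2) Some adjacent pair has $D_2(\Pb_H\|\Pb_{H'})=\infty$. In particular, there is no finite pure budget, even if it may depend on the pair.

\noindent(3) Suppose that (\ref{eq:rate}) holds throughout $\mathcal G_0$ for a rate function $A$ and some $c,C>0$. Then there is $C'$, depending only on $C$, such that
\[
\Xi(\epsilon)\ge\min\{c,1/4\}\,h_A(\epsilon)-C'\qquad\text{for all }\epsilon\ge1 .
\]

\emph{Proof:} (1) In Lemma 10 take $M=1$, $n=\beta=0$, $\ell=\epsilon+\ln2$ and the sure event. This gives $1\le16e^\epsilon\delta(\epsilon)$. For each finite $I$, convergence in probability provides an $n$ as in Lemma 11. Therefore
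\begin{equation}\label{eq:unb}
\lim_{\epsilon\to\infty}\Xi_I(\epsilon)\ge\ln|I|-6 .
\end{equation}
Since $\Xi\ge\Xi_I$ and $I$ is arbitrary, $\Xi(\epsilon)\to\infty$.

(2) Suppose that $D_2$ is finite for all adjacent pairs. For $s\in(0,1/32]$, take its maximum over the four pairs of Lemma 9 with $u=v=s$. The interval is uncountable, so there is an integer $k\ge0$ such that this maximum is at most $k$ on an infinite set. For any finite subset $I$ of that set, Markov's inequality for the likelihood ratio gives $\delta_I(\epsilon)\le e^{k-\epsilon}$. Then $\Xi_I\le k$, which contradicts (\ref{eq:unb}) for large $|I|$. A finite pure budget would bound the likelihood ratio, and hence $D_2$.

(3) Let $tA(t)=\epsilon$, $n=\lceil t\rceil\le2t$ and $M=\lfloor e^{cA(n)}/(42240\,C)\rfloor$. If $M=0$, then $ch_A(\epsilon)<\ln(42240\,C)$, and the claim follows from $\Xi\ge0$. Otherwise put $\Delta=1/(32M)$ and $I=\{\Delta,2\Delta,\dots,M\Delta\}$. Since $42240=20\cdot66\cdot32$, Markov's inequality and (\ref{eq:rate}) verify the hypothesis of Lemma 11. It remains to note that $\epsilon/(2n)\ge h_A(\epsilon)/4$ and $\ln M\ge ch_A(\epsilon)-\ln(84480\,C)$. \done

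\head{Corollary 1.} Fix a rate function $A$ and a radius $o>0$. Under Assumptions 1--4, Algorithm 1 satisfies (\ref{eq:rate}) and is $(\epsilon,\delta)$-differentially private, for all small $\delta$ simultaneously, with
\[
\epsilon=\ln(1/\delta)+O\big(h_A(\ln(1/\delta))\big).
\]
The implied constant may depend on $A$ and $o$. On $\mathcal G_0$ with $o\le1/(8N)$, no algorithm that satisfies (\ref{eq:rate}) for some $c,C>0$ has such a guarantee with a second term of smaller order.

\emph{Proof:} Write $s=\ln(1/\delta)$. By Theorem 2, $\Xi\le C_4h_A$ on $[1,\infty)$ for some $C_4$. For large $s$, the value $\epsilon=s+2C_4h_A(s)$ is at most $2s$. Then $h_A(\epsilon)\le2h_A(s)$, and so $\delta(\epsilon)\le e^{-s}$.

Conversely, suppose that the second term has smaller order, and fix $\nu>0$. Taking $s=\epsilon-\nu h_A(\epsilon)$ shows that $\delta(\epsilon)\le e^{-\epsilon+\nu h_A(\epsilon)}$ for all large $\epsilon$. Hence $\Xi/h_A\to0$, contrary to Theorem 3(3). \done

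\head{Remark 3.} The lower bound on the excess concerns the whole privacy profile of one algorithm. It does not say that the second term is needed at each individual $\delta$; the pointwise statement is the first part of Theorem 3(1). The bound is also a worst-case one. The coupling constant $L_1$ of $\mathcal G_0$ is proportional to $N$, and more weakly coupled classes may admit smaller budgets.

\head{Remark 4.} Assumption 5 of \cite{CM} requires $\sum_l\mu_i(l)<\infty$, whereas the proof of Theorem 1 there uses $\sum_l\mu_i(l)=\infty$. For a counterexample, take $J_i=(q_i-1)^2/2$ on $U_i=[0,1]$ and start from $0$. With momentum coefficient $\beta_i<1$, the algorithm of \cite{CM} moves player $i$ by at most $\sum_l\mu_i(l)/(1-\beta_i)$ in total. Scaling the stepsizes down preserves its assumptions and makes this less than $1$, so the NE is not reached. By Theorem 3(2), no change of the algorithm can give exact convergence together with a finite pure budget on $\mathcal G_0$ under Definition 2. Allowing $\delta>0$ in Theorem 2 is therefore necessary.

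\section{Examples}

Table I evaluates Corollary 1 for several rates, by solving $tA(t)=\epsilon$. The entries are analytical. No numerical experiment is reported, and the constants in Theorems 1 and 2 have not been optimized and can be large.

\begin{table}[h]
\centering
\caption{Convergence rate and worst-case optimal second term of the privacy budget}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
\hline
Rate function $A(t)$&Error after $l$ rounds&Order of $\epsilon-\ln(1/\delta)$\\\hline
$t$&$e^{-cl}$&$\sqrt{\ln(1/\delta)}$\\
$t^p$, $0<p<1$&$e^{-cl^p}$&$(\ln(1/\delta))^{p/(1+p)}$\\
$1+\ln t$&$l^{-c}$&$\ln\ln(1/\delta)$\\
$1+\ln(1+\ln t)$&$(\ln l)^{-c}$&$\ln\ln\ln(1/\delta)$\\\hline
\end{tabular}
\end{table}

Rate functions can diverge arbitrarily slowly, and $h_A(\epsilon)\le A(\epsilon)$. The excess can therefore be made to grow as slowly as desired, by accepting slower convergence. By Theorem 3(1), it cannot be kept bounded on $\mathcal G_0$.

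\section{Conclusion}

Exact NE seeking has been studied for strongly monotone aggregative games over uniformly strongly connected time-varying digraphs, with privacy required between games whose gradients agree near the NE. Given bounds on the problem constants, a push-sum algorithm with secret masking periods converges almost surely with error $O(e^{-cA(l)})$ for any rate function $A$. Its infinite-horizon budget is $\ln(1/\delta)+O(h_A(\ln(1/\delta)))$. In the worst case the order of the second term is optimal, and a finite R\'enyi budget is attainable exactly for orders below two. The corresponding trade-off for weakly coupled games with many players is not settled here.

\end{document}
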